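# Learning High-Dimensional CDFs with Independently Missing Entries: Minimax Limits for Marginalizable Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginalizable density model approximator (MDMA) of Gilboa, Pakman and Vatter approximates multivariate CDFs in the uniform norm and can be fitted to incomplete data without imputation. We ask how accurate such a fit, or any other, can be. Suppose that we see $n\ge d$ rows in dimension $d$, with each entry missing independently with known probability $\alpha$, and let $\ell=\log(en/d)$. For $\alpha\le1/2$, we show that the minimax uniform error is, up to absolute constants,
$$\sqrt{(d/n)\log(e\kappa)},\qquad \kappa=\min\{d,\ \ell,\ 1/(1-2\alpha)\}.$$
In high dimension, an iterated logarithm is therefore unavoidable at $\alpha=1/2$. For fixed $\alpha>1/2$ it disappears again: if $d\ge\ell^2$, the minimax error is $(d/n)^{(1-\alpha)/(2\alpha)}\ell^{-1/2}$, up to constants depending on $\alpha$. The lower bounds hold even when the truth is a hierarchical MDMA with uniform univariate components, of width $4$ in the first case and $O(\ell^4)$ in the second. The upper bounds are attained by estimators, not necessarily efficient, that output an MDMA.

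## 1 Introduction

A model with closed-form marginals can be trained on incomplete rows by integrating out their missing entries. This is a main application of the MDMA [1], which builds a multivariate CDF from univariate ones through a hierarchical tensor decomposition. Its authors show that the model class is universal in the uniform norm. They also delete entries of benchmark data independently with a fixed probability, and find that the MDMA beats imputation when that probability is large. How much further improvement is possible is left open.

In total variation, little is possible. The densities $1\pm\prod_j\operatorname{sgn}(1/2-x_j)$ on the unit cube are mutually singular, but only a complete row can distinguish them, and complete rows are exponentially rare. The uniform norm on CDFs behaves much better.

In this work, we determine the minimax error in that norm up to constant factors, with a restriction on $d$ when $\alpha>1/2$. For fixed $\alpha$, large $n/d$ and $d\ge\log^2(en/d)$, its order is
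$$
\begin{cases}
\sqrt{d/n}, & \alpha<1/2,\\[2pt]
\sqrt{(d/n)\log\log(n/d)}, & \alpha=1/2,\\[2pt]
(d/n)^{\frac{1-\alpha}{2\alpha}}\big/\sqrt{\log(n/d)}, & \alpha>1/2.
\end{cases}
$$

A change of exponent at $1/2$ is known for estimating a single probability [5]. Our subject is the cost of estimating the CDF at all points at once. This cost is visible already at $\alpha=1/2$. There, each single value can be estimated at the complete-data rate, but the whole function cannot. The reason is that rows exceeding many thresholds carry information, and such rows are sensitive to very small changes in the thresholds.

The same sensitivity is present for $\alpha>1/2$, and a direct analysis again produces an iterated logarithm. In that regime we remove it, with an estimator that also uses the entries lying just *below* the thresholds.

Section 2 discusses earlier work. Section 3 states the results and describes the estimator, and Section 4 lists what remains open. The proofs are in the supplementary material.

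## 2 Related work

Marginalization over missing entries was used before [1] in cumulative distribution networks [16] and tensorial mixture models [2]. Rates for nonparametric likelihood-based density estimation with missing data are studied in [11].

The closest results concern *lossy population recovery*, where one estimates the probability of a binary string from samples with erased bits [3, 4, 5, 6]. This is equivalent to estimating a CDF at one point. Polyanskiy, Suresh and Wu [5] proved that the error is of order $n^{-1/2}$ for $\alpha\le1/2$. For $\alpha>1/2$ they found $n^{-(1-\alpha)/(2\alpha)}$, up to logarithmic factors, in large dimension. See also [7]. Their linear program and a union bound give a uniform error of
$$O\big((d\log n/n)^{\min\{1/2,\,(1-\alpha)/(2\alpha)\}}\big),$$
while their lower bounds contain no factor of $d$. We know of no earlier matching bounds for the uniform error when $\alpha\ge1/2$.

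We borrow several tools. The unbiased weights for $\alpha\le1/2$ are from [3], and their Poisson smoothing is from [8]. Generating functions for erasures, the passage to a complex strip, and the type of extremal function in Section A.3.2 come from [4, 5, 6]. The step from counting patterns to covering numbers is Dudley's [9]. Joining many hard instances through a shattered set is standard, and is done for conjunctions in [10]. The ingredients specific to the uniform problem are the parity construction of Section A.2.2, the corrected weights of Proposition 3, and their combination with Proposition 4.

## 3 Minimax limits with missing values

### 3.1 Notations

Let $\mathcal F_d$ be the set of absolutely continuous CDFs on $\mathbb R^d$. Fix $\alpha\in[0,1)$ and put $q=1-\alpha$. A *row* $Y$ is obtained from $X\sim F$ by replacing each entry with $-\infty$ with probability $\alpha$, independently of $X$ and of the other replacements. The value $-\infty$ stands for "missing".

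**Definition 1.** The minimax risk is
$$\mathcal R(n,d,\alpha)=\inf_{\hat F}\sup_{F\in\mathcal F_d}\mathbb E\|\hat F-F\|_\infty,$$
where $\hat F$ ranges over all estimators based on $n$ independent rows.

Throughout, $n\ge d$ and $\ell=\log(en/d)$. For $x\in(-\infty,\infty]^d$ and $y\in[-\infty,\infty)^d$, write
$$S_x(y)=\{j:y_j>x_j\},\qquad N_x(y)=|S_x(y)|.$$
Then $F(x)=\mathbb P[N_x(X)=0]$. Given $X$, the count $N_x(Y)$ has law $\mathrm{Bin}(N_x(X),q)$.

The symbols $\lesssim$, $\asymp$, $C$ and $c$ involve absolute constants, except in results specific to $\alpha>1/2$, where they may depend on $\alpha$.

### 3.2 The case $\alpha\le1/2$

**Proposition 1.** *Let $0\le\alpha\le1/2$ and $n\ge d\ge1$. Put $\kappa=\min\{d,\ell,1/(1-2\alpha)\}$, with $1/0=\infty$. Then, with absolute constants,*
$$\mathcal R(n,d,\alpha)\asymp\sqrt{\frac{d\log(e\kappa)}{n}}.$$

This describes the whole passage from complete data to the critical point, in every dimension. The upper bound is attained by an average of explicit weights $g(N_x(Y))$.

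### 3.3 The case $\alpha>1/2$

**Proposition 2.** *Fix $\alpha\in(1/2,1)$. For all $n\ge d\ge1$,*
$$\mathcal R(n,d,\alpha)\lesssim\Big(\frac dn\Big)^{\frac{1-\alpha}{2\alpha}}\frac1{\sqrt\ell}.$$
*If $d\ge\ell^2$, the reverse inequality also holds. The constants depend only on $\alpha$.*

Some condition on $d$ is needed for the lower bound, since for fixed $d$ the complete rows alone give the rate $n^{-1/2}$.

In this regime we use the parameters
$$\sigma=\frac{\alpha}{2q}>\frac12,\qquad T=\frac{\log(n/d)}{2\sigma},\qquad \varepsilon=\frac{e^{-T/2}}{\sqrt T},\qquad B=e^{\sigma T}\varepsilon=\varepsilon\sqrt{\frac nd}.$$
For $T\ge1$, the rate in Proposition 2 is of order $\varepsilon$.

### 3.4 An optimal estimator for $\alpha>1/2$

There are weights $g(N_x(Y))$ with bias $O(\varepsilon)$ and size $O(B)$. A covering argument bounds their uniform fluctuation by $O(B\sqrt{d\log T/n})$, which is too large by $\sqrt{\log T}$. Two facts remove this factor.

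The first is that the weights can be made small, with no change in the order of the bias, whenever part of the count can be predicted. Below, $v$ is a prediction of $j'$.

**Proposition 3.** *Fix $\alpha\in(1/2,1)$ and let $T\ge1$. There are real functions $g(j)$ and $g_v(j,j')$, for integers $v\ge1$ and $j,j'\ge0$, with the following properties.*

*(a) If $J\sim\mathrm{Bin}(k,q)$ and $J'\sim\mathrm{Bin}(k',q)$ are independent, then*
$$|\mathbb E g(J)-\mathbf 1_{k=0}|\lesssim\varepsilon,\qquad |\mathbb E g_v(J,J')-\mathbf 1_{k+k'=0}|\lesssim\varepsilon.$$

*(b) $|g(j+j')|+|g_v(j,j')|\lesssim B\sqrt{T/(T+j+j')}$.*

*(c) $|g_v(j,j')|\lesssim B\,(|j'-v|+1)/v$.*

The second is that approximating the counts $N_x$ takes very few reference points.

**Proposition 4.** *Let $Q$ be a finitely supported law on rows, $u\in(-\infty,\infty]^d$ and $\Lambda\ge81$. There is a partition of $\mathbb R^d$ into at most $\exp(Cd\Lambda^{-1/4}\log\Lambda)$ cells such that, for $x,x'$ in the same cell,*
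$$Q\big(|S_x\triangle S_u|\le\Lambda,\ |N_x-N_{x'}|>2\Lambda^{3/4}\big)\le31\Lambda^{-1/4}.$$

If $N_x\approx N_{x'}$, then $|S_{x'}\setminus S_x|$ predicts $|S_x\setminus S_{x'}|$. This prediction involves only entries below $x$, so it can be used without adding bias. When both differences are large, Proposition 3(c) suppresses the row. When both are small, $x'$ is a better reference point, and we repeat at a finer scale.

If $T^2<6^7$, then $n/d$ is bounded and the upper bound of Proposition 2 is trivial. Otherwise, set $\Lambda_0=T^2$ and $\Lambda_{r+1}=\Lambda_r^{7/8}$, and let $\bar r$ be the last index with $\Lambda_{\bar r}\ge6^7$.

> **Algorithm 1: Estimating $F(x)$**
>
> 1. Let $\hat Q$ be the empirical law of the first $\lfloor n/2\rfloor$ rows, and put $x^0=(\infty,\dots,\infty)$.
> 2. For $r=0,\dots,\bar r-1$, take the partition of Proposition 4 for $(\hat Q,x^r,\Lambda_r)$, with one representative fixed in each cell. Let $x^{r+1}$ represent the cell containing $x$.
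> 3. For a row $y$, put $U_r=|S_x(y)\setminus S_{x^r}(y)|$ and $V_r=|S_{x^r}(y)\setminus S_x(y)|$.
> 4. If $V_r>\Lambda_r/3$ for some $r\le\bar r$, take the least such $r$ and set $G_x(y)=g_{V_r}(N_x(y)-U_r,\,U_r)$. Otherwise set $G_x(y)=g(N_x(y))$.
> 5. Return the average of $G_x$ over the remaining rows.

### 3.5 Consequences for the MDMA

We describe the hierarchical MDMA through its sampling procedure [1, Algorithm 1]. Fix a binary tree with leaves $1,\dots,d$. In a model of *width* $m$, each internal node has one of $m$ labels. Labels are drawn from the root downwards, each given the label of its parent. Each $X_j$ is then drawn from an absolutely continuous univariate law determined by $j$ and the label of its parent.

**Proposition 5.** *Let $d\ge2$ and fix any binary tree.*

*(i) The lower bound of Proposition 1 holds even if $F$ is known to be an MDMA of width $4$ whose univariate components are uniform on intervals. For $d\ge\ell^2$, the same is true of Proposition 2 with width at most $14\ell^4$.*

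*(ii) Let $\bar\varepsilon$ be the rate in Proposition 1 or 2. The risk $O(\bar\varepsilon)$ is attained over $\mathcal F_d$ by an estimator whose output is an MDMA of width $\lceil d/\bar\varepsilon^2\rceil$.*

## 4 Discussion

In the ranges covered above, no architecture, training objective or imputation scheme can improve these worst-case rates, even when a narrow MDMA is correctly specified. At $\alpha=0.8$ and $d\ge\ell^2$, for example, the error decays essentially as $(d/n)^{1/8}$. On the other hand, requiring the output to be an MDMA costs only a constant factor.

We have not shown that the marginal likelihood fit of [1] attains these rates. We also claim no polynomial running time for Algorithm 1 or for the estimator in Proposition 5(ii). For $\alpha>1/2$, the exact rate remains open when $d$ is much smaller than $\ell^2$, and when $\alpha$ decreases to $1/2$ with $n$.

# Supplementary Material

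## A Proofs

### A.1 A bound on fluctuations

For a reference point $u\in(-\infty,\infty]^d$ and $K\ge1$, define the *truncated pattern*
$$\Pi_x^{u,K}(y)=\begin{cases}S_x(y),&|S_x(y)\triangle S_u(y)|\le K,\\ \bot,&\text{otherwise.}\end{cases}$$

**Proposition 6.** *For every law $Q$ on rows and $0<\eta\le1$, the points $x$ can be partitioned into at most $(2K/\eta)^{Cd}$ cells such that $Q(\Pi_x^{u,K}\ne\Pi_{x'}^{u,K})\le\eta$ within each cell.*

We combine this with the following inequality [12, Corollary 5.1]. Let $\mathcal H$ be a pointwise measurable class of functions bounded by $1$. Suppose that its $L^2$ covering numbers under every law are at most $(A/\eta)^\nu$ for $0<\eta\le1$, where $A\ge e$ and $\nu\ge1$. If $Qh^2\le\omega^2\le1$ for all $h\in\mathcal H$, the empirical law $Q_n$ satisfies
$$\mathbb E\sup_{h\in\mathcal H}|(Q_n-Q)h|\lesssim\omega\sqrt{\frac{\nu\log(A/\omega)}n}+\frac{\nu\log(A/\omega)}n.$$

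Suppose that $\mathcal H$ lies in a union of $e^{Cd}$ classes of the form $\{y\mapsto\phi(y,\Pi_x^{u,K}(y))\}_x$. Each class may have its own $u$ and its own $\phi$, with $|\phi|\le1$. Proposition 6 allows $A=eK$ and $\nu=Cd$, so
$$\mathbb E\sup_{h\in\mathcal H}|(Q_n-Q)h|\lesssim\omega\sqrt{\frac{d\log(eK/\omega)}n}+\frac{d\log(eK/\omega)}n.\tag{1}$$
The left side is at most $2$, so taking $\omega=1$ gives
$$\mathbb E\sup_{h\in\mathcal H}|(Q_n-Q)h|\lesssim\sqrt{d\log(eK)/n}.\tag{2}$$
The same bounds hold if $\phi$ depends on three patterns with separate parameters.

In Proposition 4 we break ties by fixed rules, so that the cell of $x$ depends only on the sets $S_x(y)$ for $y$ in the support of $Q$. All processes below are then right-continuous in their thresholds, and suprema reduce to countable ones.

#### A.1.1 Proof of Proposition 6

We first count the possible values of $\Pi_x^{u,K}$ on $s$ given rows. Process the coordinates in order. Call a row *active* at step $j$ if $S_x$ and $S_u$ differ on it in at most $K$ of the earlier coordinates. At step $j$, record whether $x_j\le u_j$, and the number $a_j$ of active rows on which they differ in coordinate $j$.

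As $x_j$ moves away from $u_j$ in a given direction, these sets of active rows are nested. Each is thus determined by its size. By induction, the record determines the truncated pattern of every row.

A row is counted at most $K+1\le2K$ times, so $\sum_ja_j\le2Ks$. The number of records is therefore at most
$$2^d\binom{\lfloor2Ks\rfloor+d}{d}\le\big(2e(1+2Ks/d)\big)^d.$$

Now take $M\ge2$ points whose patterns pairwise disagree with $Q$-probability more than $\eta/2$. By a union bound, $s=\lceil4\eta^{-1}\log M\rceil$ random rows separate all pairs with positive probability. Hence
$$M^{1/d}\le2e\big(1+12(K/\eta)\log M^{1/d}\big).$$
Since $\log t\le\sqrt t$, we get $M^{1/d}\le C(K/\eta)^2$. Assigning each $x$ to a nearest member of a maximal such family gives the partition. ∎

### A.2 Proof of Proposition 1

Write $\gamma=1-2\alpha$.

#### A.2.1 Upper bound

Let $Z\sim\mathrm{Poisson}(\ell)$. Estimate $F(x)$ by the average of $g(N_x(Y))$, where in this section
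$$g(j)=(-\alpha/q)^j\,\mathbb P[Z\ge j],\qquad g(0)=1.$$
For $k\ge1$ and $J\sim\mathrm{Bin}(k,q)$,
$$\mathbb Eg(J)=\alpha^k\,\mathbb E\sum_{j\le Z}(-1)^j\binom kj=\alpha^k\,\mathbb E\Big[(-1)^Z\binom{k-1}Z\Big]=\alpha^ke^{-\ell}L_{k-1}(\ell).$$
Here $L_k(t)=\sum_j\binom kj(-t)^j/j!$ is the Laguerre polynomial. It satisfies $|L_k(t)|\le e^{t/2}$ for $t\ge0$ [14, (7.21.3)]. The bias is thus at most $e^{-\ell/2}\le\sqrt{d/n}$.

For $1\le j\le d$,
$$|g(j)|\le\min\{1,e^{-2\gamma j},\ell/j\}\le\min\{1,\kappa/j\}.$$
Split $g(N_x)$ over the sets $\{N_x\le\kappa\}$ and $\{2^{i-1}\kappa<N_x\le2^i\kappa\}$ for $i\ge1$. Apply (2) to each piece, with $u=(\infty,\dots,\infty)$. The expected uniform fluctuation is at most
$$C\sum_{i\ge0}2^{-i}\sqrt{d\log(e2^i\kappa)/n}\lesssim\sqrt{d\log(e\kappa)/n}.$$

#### A.2.2 Lower bound

Put $\lambda=\sqrt\kappa/2$ and $\delta=c\sqrt{d\log(e\kappa)/n}$, with $c$ small. The definition of $\kappa$ gives
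$$\lambda/d\le1/2,\qquad \gamma\lambda\le1/2,\qquad \lambda^2/d\le1/4.$$
For $x\in[1-\lambda/d,1]^d$, write $p_j=1-x_j$, and define on $[0,1]^d$
$$f_x(t)=1-\delta\mu_x+\delta\prod_{j=1}^d\frac{\operatorname{sgn}(x_j-t_j)}{x_j},\qquad \mu_x=\prod_{j=1}^d\frac{1-2p_j}{1-p_j}\in[0,1].$$
This function integrates to $1$. Moreover,
$$\prod_jx_j^{-1}\le e^{2\lambda}\le e^{\sqrt\ell},\qquad \delta\le c\,e^{(1-\ell)/2}\sqrt{\log(e\ell)}.$$
So $f_x\ge0$ when $c$ is a small absolute constant.

*Separation.* On the unit cube, the CDF is
$$F_x(t)=(1-\delta\mu_x)\prod_jt_j+\delta\prod_j\Big(1-\frac{|x_j-t_j|}{x_j}\Big).$$
Label two parameters so that $\mu_x\le\mu_{x'}$. Since $x,x'\in[1/2,1]^d$,
$$F_x(x)-F_{x'}(x)\ge\delta\big(1-e^{-\|x-x'\|_1}\big).$$
Choose a maximal set of parameters at pairwise $\ell_1$ distance at least $1/100$. Their CDFs are pairwise at least $\delta/200$ apart. An $\ell_1$ ball of radius $1/100$ has volume at most $(e/(50d))^d$. The number of parameters is therefore
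$$M\ge(50\lambda/e)^d\ge(9\sqrt\kappa)^d.$$

*Information.* Compare the law of a row under $f_x$ with its law under the uniform density. The likelihood ratio is $1+\delta(\prod_jH_j-\mu_x)$, where
$$H_j=\begin{cases}\operatorname{sgn}(x_j-Y_j)/x_j,&\text{entry }j\text{ observed},\\(1-2p_j)/x_j,&\text{entry }j\text{ missing}.\end{cases}$$
Under the uniform density the $H_j$ are independent, and their product has mean $\mu_x$. The $\chi^2$ divergence is thus at most
$$\delta^2\prod_j\frac{q+\alpha(1-2p_j)^2}{(1-p_j)^2}=\delta^2\prod_j\Big(1+\frac{2\gamma p_j+(4\alpha-1)p_j^2}{(1-p_j)^2}\Big)\le\delta^2e^{8\gamma\lambda+4\lambda^2/d}\le e^5\delta^2.$$
For $n$ rows, the Kullback–Leibler divergence is at most $e^5n\delta^2$. For small $c$, this is at most $\frac14\log M$.

By Fano's inequality [13, Chapter 2], every test among the $M$ hypotheses has average error probability at least $3/4-\log2/\log9>0.4$. Hence $\mathcal R\gtrsim\delta$. ∎

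### A.3 Proof of Proposition 2

#### A.3.1 Upper bound

We analyze Algorithm 1, using Propositions 3 and 4. Let $Q$ be the law of a row.

*Bias.* Fix the first half of the sample and a point $x$. For a fresh row, condition on $X$ and on which entries with $X_j\le x_j$ are missing. This determines every $V_r$, and hence the choice made in step 4.

For the chosen $r$, the counts $N_x-U_r$ and $U_r$ are independent binomials with success probability $q$. Their numbers of trials add up to $N_x(X)$. If no $r$ is chosen, $N_x$ is still $\mathrm{Bin}(N_x(X),q)$. Proposition 3(a) therefore gives
$$|QG_x-F(x)|\lesssim\varepsilon.$$

It remains to bound the expected uniform fluctuation by $CB\sqrt{d/n}=C\varepsilon$.

*Decomposition by scale.* We have $6^7\le\Lambda_{\bar r}<6^8$, and $\log\Lambda_r$ is a geometric sequence. Thus
$$\sum_{r\le\bar r}\Lambda_r^{-1/8}\log\Lambda_r\le C.$$
By Proposition 4, the chain $(x^0,\dots,x^{\bar r})$ takes at most $e^{Cd}$ values as $x$ varies.

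Define decreasing sets of rows, depending on $x$, by
$$E_r=\{N_x\le\Lambda_0\}\cap\bigcap_{i=1}^r\big\{V_i\le\Lambda_i/3,\ |U_i-V_i|\le2\Lambda_i^{6/7}\big\}.$$
On $E_r$ we have
$$|S_x\triangle S_{x^r}|=U_r+V_r\le\Lambda_r.\tag{3}$$
This is immediate for $r=0$, and follows from $\Lambda_r^{1/7}\ge6$ otherwise. Write
$$G_x=G_x\mathbf 1_{E_0^c}+\sum_{r<\bar r}G_x\mathbf 1_{E_r\setminus E_{r+1}}+G_x\mathbf 1_{E_{\bar r}}.$$
Once the chain is fixed, each term is a fixed function of $(y,S_x(y))$. By (3), a term supported in $E_r$ is a fixed function of $(y,\Pi_x^{x^r,\Lambda_r}(y))$. Conditionally on the first half of the sample, (1) and (2) therefore apply to it with $K=\Lambda_r$, after division by $CB$.

*The last and first terms.* Since $\Lambda_{\bar r}<6^8$, the last term contributes $O(B\sqrt{d/n})$.

Split the first term over the sets $\{2^iT^2<N_x\le2^{i+1}T^2\}$. By Proposition 3(b) and (2), with reference point $x^0$, it contributes at most
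$$CB\sum_{i\ge0}(2^iT)^{-1/2}\sqrt{d\log(2^{i+1}T^2)/n}\lesssim B\sqrt{d/n}.$$

*The middle terms.* Fix $r<\bar r$, and put
$$\Omega_r=\big\{N_x\le\Lambda_0,\ |S_x\triangle S_{x^r}|\le\Lambda_r,\ |N_x-N_{x^{r+1}}|>2\Lambda_r^{3/4}\big\}.$$
Note that $N_x-N_{x^{r+1}}=U_{r+1}-V_{r+1}$ and $\Lambda_r^{3/4}=\Lambda_{r+1}^{6/7}$. A row in $E_r\setminus E_{r+1}$ but outside $\Omega_r$ must therefore satisfy
$$|U_{r+1}-V_{r+1}|\le2\Lambda_{r+1}^{6/7},\qquad V_{r+1}>\Lambda_{r+1}/3.$$
For this row, step 4 selects the index $r+1$. Proposition 3(c) then gives
$$|G_x|\lesssim B\Lambda_{r+1}^{-1/7}=B\Lambda_r^{-1/8}.\tag{4}$$

Proposition 4 gives $\hat Q(\Omega_r)\le31\Lambda_r^{-1/4}$ for every $x$. To transfer this bound to $Q$, let $W_r$ be the supremum of $|Q-\hat Q|$ over all events of the form $\Omega_r$, with $(x,x^r,x^{r+1})$ now an arbitrary triple.

Such an event is determined by the three patterns with reference point $x^0$ and $K=3\Lambda_0$. Indeed, suppose that $N_x\le\Lambda_0$. A pattern $\bot$ for $x^r$ makes the second condition false, and a pattern $\bot$ for $x^{r+1}$ makes the third true. By (2), and since $d/n=e^{-2\sigma T}$,
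$$\mathbb EW_r\lesssim\sqrt{d\log T/n}\lesssim T^{-1/2}\le\Lambda_r^{-1/4}.$$

By (4) and Proposition 3(b), we may apply (1) to the $r$th middle term with
$$\omega^2=\min\{1,\ C(\Lambda_r^{-1/4}+W_r)\}.$$
Here $\log(e\Lambda_r/\omega)\lesssim\log\Lambda_r$ and $\mathbb E\omega\lesssim\Lambda_r^{-1/8}$. The middle terms together contribute at most
$$CB\sum_{r<\bar r}\Big(\Lambda_r^{-1/8}\sqrt{\frac{d\log\Lambda_r}n}+\frac{d\log\Lambda_r}n\Big)\lesssim B\Big(\sqrt{\frac dn}+\frac{d\log T}n\Big)\lesssim B\sqrt{\frac dn}.$$
This proves the upper bound.

#### A.3.2 Lower bound

Erasures can be simulated, so $\mathcal R(n,d,\alpha)\ge\mathcal R(n,d,0)$. If $T<2$, then $n/d$ is bounded, and Proposition 1 gives the claim. Assume from now on that $T\ge2$.

*Two laws for a count.* For a summable sequence $a$ and $\rho\in[0,1]$, write $a^\rho=\sum_ka_k\mathrm{Bin}(k,\rho)$ for its thinning. On generating functions, thinning substitutes $1-\rho+\rho t$ for $t$.

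Define real numbers $\Delta_k$ by
$$\Psi(t)=\sum_{k\ge0}\Delta_kt^k=\frac{(1-t)^2}{\sqrt T}\exp\Big(\frac T2-\frac T{1-t}\Big),\qquad|t|<1.$$
Then $\Delta_0=\varepsilon$. On the unit disc, $\operatorname{Re}\frac1{1-t}\ge\frac12$. Hence, for $\rho>0$, the function $\Psi_\rho(t)=\Psi(1-\rho+\rho t)$ satisfies
$$|\Psi_\rho|\le\frac4{\sqrt T}\,e^{-T(1/\rho-1)/2},\qquad|\Psi_\rho'|\le\frac{T+4}{\sqrt T}\,e^{-T(1/\rho-1)/2}.$$
By Parseval's identity, its coefficients $\Delta^\rho_j$ satisfy
$$\sum_{j\ge0}\frac{(T+j+1)^2}T(\Delta_j^\rho)^2\lesssim e^{-T(1/\rho-1)}.\tag{5}$$
Taking $\rho=1$ and using Cauchy–Schwarz gives $\|\Delta\|_1\le C$. Consequently $\Delta^\rho$ is indeed the thinning of $\Delta$, and $\sum_k\Delta_k=\Psi(1^-)=0$.

Let $\pi$ be the Poisson mixture whose intensity has density $T/(T+\lambda)^2$ on $\lambda>0$. If $Z$ has the Gamma law with shape $j+1$ and scale $1$, Jensen's inequality gives
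$$\pi^\rho_j=\mathbb E\frac{\rho T}{(\rho T+Z)^2}\ge\frac{\rho T}{(T+j+1)^2}.$$
For a small $c$ with $c\|\Delta\|_1\le1/2$, define the probability laws
$$\pi_\pm=(1-c\|\Delta\|_1)\pi+c|\Delta|\pm c\Delta.$$
Both dominate $\pi/2$, and $\pi_+(0)-\pi_-(0)=2c\varepsilon$.

Let $H^2$ denote the squared Hellinger distance. For $\rho\ge q$, use (5) and $1/q-1/\rho\le(\rho-q)/q^2$ to get
$$H^2(\pi_+^\rho,\pi_-^\rho)\le4c^2\sum_j\frac{(\Delta_j^\rho)^2}{\pi_j^\rho}\lesssim c^2\,\frac dn\,e^{T(\rho-q)/q^2}.$$
Further thinning cannot increase $H^2$. So for all $\rho\in[0,1]$,
$$H^2(\pi_+^\rho,\pi_-^\rho)\lesssim c^2\,\frac dn\big(1+e^{T(\rho-q)/q^2}\big).\tag{6}$$

*The family of CDFs.* Put $b=\lfloor T^2/2\rfloor$. Since $2\le T\le\ell$ and $d\ge\ell^2$, we have $T^2/4\le b\le d/2$. For $\theta\in\{+,-\}^{d-b}$, generate $d$ bits as follows.

1. Choose $i$ uniformly from $\{1,\dots,d-b\}$. Among the last $d-b$ bits, set only the $i$th to $1$.
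2. Draw $k\sim\pi_{\theta_i}$, and throw $k$ balls independently and uniformly into $b$ bins. The first $b$ bits indicate the occupied bins.

Subtract an independent uniform variable on $(0,1)$ from each bit. Call the resulting CDF $F_\theta\in\mathcal F_d$.

Let $x$ vanish on the first $b$ coordinates and equal the indicator of a set $I$ on the others. Then
$$F_\theta(x)=\frac1{d-b}\sum_{i\in I}\pi_{\theta_i}(0).$$
Given $\theta$ and $\theta'$, take for $I$ the larger of the two sets on which they disagree in a given direction. This shows that
$$\|F_\theta-F_{\theta'}\|_\infty\ge c\varepsilon\,\frac{|\{i:\theta_i\ne\theta_i'\}|}{d-b}.\tag{7}$$

*Testing neighbours.* Reveal the index $i$ of each row. Let $\rho$ be the fraction of the $b$ bins that are observed, so that $b\rho\sim\mathrm{Bin}(b,q)$. Given $i$ and the missingness pattern, the number of balls in observed bins has law $\pi^\rho_{\theta_i}$. Given that number as well, the law of the row does not depend on $\theta$.

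Suppose that $\theta$ and $\theta'$ differ in one place. By (6) and Hoeffding's lemma, the squared Hellinger distance between their rows is at most
$$\frac{\mathbb E\,H^2(\pi_+^\rho,\pi_-^\rho)}{d-b}\lesssim\frac{c^2}n\big(1+e^{T^2/(8bq^4)}\big)\lesssim\frac{c^2}n.$$
For small $c$, the two samples of $n$ rows are thus within total variation $1/2$.

By Assouad's lemma [13, Theorem 2.12], any estimator of $\theta$ then makes at least $(d-b)/4$ errors in expectation for some $\theta$. Apply this to the index of an $F_\theta$ nearest to $\hat F$. By (7) and the triangle inequality, $\mathcal R\ge c\varepsilon/8$. ∎

### A.4 Proof of Proposition 3

Define
$$z(s)=1-\frac1{s+1/2},\qquad\zeta(s)=1-\frac1{q(s+1/2)}.$$
Since $\alpha+q\zeta=z$, we have $\mathbb E\zeta(s)^J=z(s)^k$ for $J\sim\mathrm{Bin}(k,q)$. Also $z(1/2)=0$, and $|z(s)|\le1$ for $\operatorname{Re}s\ge0$.

Put $\vartheta_a(\xi)=2\arctan(2a\xi)$, so that $\vartheta_a'(\xi)=4a/(1+4a^2\xi^2)$. On the two sides of the strip $0\le\operatorname{Re}s\le\sigma$,
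$$z(i\xi)=-e^{-i\vartheta_1(\xi)},\qquad\zeta(\sigma+i\xi)=-e^{-i\vartheta_q(\xi)}.$$

#### A.4.1 An oscillatory integral

Let $a\in\{1,q\}$. Suppose that $\psi\in C^1(\mathbb R)$ satisfies $\psi(0)=0$ and $|\psi|+|\psi'|\le(1+|\xi|)^{-3}$. We claim that, for all $k\ge0$,
$$\Big|\int_{\mathbb R}\psi(\xi)\,e^{i(T\xi-k\vartheta_a(\xi))}\,d\xi\Big|\lesssim(T+k)^{-1/2}.\tag{8}$$

Write $\phi(\xi)=T\xi-k\vartheta_a(\xi)$. If $k\le T/8$, then $\phi'\ge T/2$ and $|\phi''|\lesssim T$. One integration by parts gives the bound $C/T$.

For $k>T/8$ we use van der Corput's lemma [15, Chapter VIII, §1.2]. It states that, on an interval where $|\phi''|\ge\lambda>0$,
$$\Big|\int\psi e^{i\phi}\Big|\le C\lambda^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).$$
On each of the two intervals $t\le|\xi|\le2t$, we have
$$|\phi''|\gtrsim kt(1+t)^{-4},\qquad \sup|\psi|+\int|\psi'|\lesssim t(1+t)^{-3}.$$
The second bound uses $\psi(0)=0$ when $t\le1$. These intervals contribute at most $Ck^{-1/2}\sqrt t/(1+t)$. Summing over $t\in2^{\mathbb Z}$ proves (8).

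#### A.4.2 The weights $g$

Let $h(s)$ be the multiple of $s(s-\sigma)(s+1)^{-6}$ with $h(1/2)=1$. It exists because $\sigma>1/2$. Put
$$g(j)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{T(s-1/2)}\,\frac{h(s)}{s-1/2}\,\zeta(s)^j\,ds.$$
Since $h(\sigma)=0$, (8) gives $|g(j)|\lesssim e^{T(\sigma-1/2)}(T+j)^{-1/2}$. This is (b) for $g$.

Taking expectations replaces $\zeta^j$ by $z^k$. Move the contour to $\operatorname{Re}s=0$. The residue at $1/2$ is $z(1/2)^k=\mathbf 1_{k=0}$. Since $h(0)=0$, (8) bounds the remaining integral by $Ce^{-T/2}T^{-1/2}$. This is (a) for $g$.

#### A.4.3 The weights $g_v$

The function $4q^2t/\big((\alpha-q)^2t+4q-t\big)$ is smooth near $[0,4q]$, because $\alpha\ne q$. Let $\beta\in C_c^\infty(\mathbb R)$ agree with it on that interval. Substitution gives
$$\beta(\vartheta_q'(\xi))=\frac1{(\sigma-1/2)^2+\xi^2}.$$
Set $\tilde h(s)=(2\sigma-1/2-s)\,h(s)$. Then
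$$\frac{h(s)}{s-1/2}=\tilde h(s)\,\beta(\vartheta_q'(\xi))\qquad\text{for }s=\sigma+i\xi.\tag{9}$$
On both sides of the strip, $\tilde h$ satisfies the hypotheses of (8) up to a constant factor.

Write $\beta(t)=\int\hat\beta(\tau)e^{-i\tau t}d\tau$, where $\hat\beta$ is a Schwartz function. Define
$$g_v(j,j')=g(j+j')-\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}e^{T(s-1/2)}\,\tilde h(s)\,\zeta(s)^j\int_{\mathbb R}\hat\beta(\tau)\,\zeta\Big(s+\frac{i\tau}v\Big)^{j'}d\tau\,ds.\tag{10}$$

To estimate this, put
$$\Gamma_{a,k}(\xi)=\int\hat\beta(\tau)e^{-i\Theta}d\tau,\qquad\Theta=k\big(\vartheta_a(\xi+\tau/v)-\vartheta_a(\xi)\big).$$
We claim that, uniformly in $k\ge0$, $v\ge1$ and $\xi$,
$$|\Gamma_{a,k}|+|\Gamma_{a,k}'|\lesssim1.\tag{11}$$
The bound on $\Gamma_{a,k}$ is clear. For the derivative, observe that $\partial_\xi\Theta=P\,\partial_\tau\Theta$, where
$$P=v\Big(1-\frac{\vartheta_a'(\xi)}{\vartheta_a'(\xi+\tau/v)}\Big)=-\frac{4a^2(2\xi\tau+\tau^2/v)}{1+4a^2\xi^2}.$$
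This is a polynomial in $\tau$ with uniformly bounded coefficients. Integration by parts gives $\Gamma_{a,k}'=-\int\partial_\tau(\hat\beta P)\,e^{-i\Theta}d\tau$, which proves (11).

*Property (a).* Taking expectations in the integral in (10) replaces $\zeta,j,j'$ by $z,k,k'$. The resulting integrand is holomorphic in the strip, continuous up to its boundary, and $O(|s|^{-3})$. Move the contour to $\operatorname{Re}s=0$. Up to sign, the expectation of the correction is the real part of
$$\frac{e^{-T/2}}{2\pi}\int\tilde h(i\xi)\,\Gamma_{1,k'}(\xi)\,e^{i(T\xi-(k+k')\vartheta_1(\xi))}d\xi.$$
By (8) and (11), this is $O(\varepsilon)$. Since $J+J'\sim\mathrm{Bin}(k+k',q)$, (a) follows from the bound for $g$.

*Property (b).* By (9), $g_v(j,j')$ is, up to sign, the real part of
$$\frac{e^{T(\sigma-1/2)}}{2\pi}\int\tilde h(\sigma+i\xi)\Big[\beta(\vartheta_q'(\xi))-\Gamma_{q,j'}(\xi)\Big]e^{i(T\xi-(j+j')\vartheta_q(\xi))}d\xi.\tag{12}$$
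By (11), the bracket and its derivative are bounded. So (8) gives (b).

*Property (c).* For $j'>2v$, this follows from (b). Otherwise put $\eta=(|j'-v|+1)/v$, and take $a=q$ and $k=j'$ in $\Theta$. The first three derivatives of $\vartheta_q$ are bounded, so Taylor's theorem gives
$$|\Theta-\tau\vartheta_q'(\xi)|+|\partial_\xi\Theta-\tau\vartheta_q''(\xi)|\lesssim\eta\,(|\tau|+\tau^2).$$
The bracket in (12) equals $\int\hat\beta(\tau)\big(e^{-i\tau\vartheta_q'(\xi)}-e^{-i\Theta}\big)d\tau$. Since $\hat\beta$ is a Schwartz function, the bracket and its derivative are $O(\eta)$. Now (8) gives $|g_v(j,j')|\lesssim B\eta$. ∎

### A.5 Proof of Proposition 4

Put $p=\Lambda^{-1/4}\le1/3$. For $I\subseteq\{1,\dots,d\}$, define a function of the row by
$$\Xi_{x,I}=\begin{cases}p^{-1}\big(|S_x\cap I|-|S_u\cap I|\big),&|(S_x\triangle S_u)\cap I|\le2p\Lambda,\\ \bot,&\text{otherwise.}\end{cases}$$
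Write $D=|S_x\triangle S_u|$. Call a row *bad* for $(x,I)$ in either of two cases:

- $D\le\Lambda$ and $\Xi_{x,I}=\bot$;
- $\Xi_{x,I}\ne\bot$ and $|\Xi_{x,I}-(N_x-N_u)|>\Lambda^{3/4}$.

Fix $x$ and a row, and include each coordinate in $I$ independently with probability $p$. Chebyshev's inequality gives three bounds.

1. If $D\le\Lambda$, then $\mathbb P[\Xi_{x,I}=\bot]\le1/(p\Lambda)\le p$.
2. If $D>4\Lambda$, then $\mathbb P[\Xi_{x,I}\ne\bot]\le4/(pD)\le p$.
3. If $D\le4\Lambda$, the untruncated expression has mean $N_x-N_u$ and variance at most $4\Lambda/p$. It deviates by more than $\Lambda^{3/4}$ with probability at most $4p$.

The row is thus bad with probability at most $5p$. By Markov's inequality, each $x$ has a set $I(x)$ of size at most $3pd$ for which the bad rows have $Q$-measure at most $15p$.

Group the points $x$ by $I(x)$. This gives at most $(e/(3p))^{3pd}$ groups. Refine each group by applying Proposition 6 to the coordinates in $I$, with $K=2p\Lambda$ and $\eta=p$. Each group splits into at most $(4\Lambda)^{C|I|}$ cells, so the total number is at most $\exp(Cpd\log\Lambda)$.

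Let $x$ and $x'$ share a cell. Outside a set of $Q$-measure at most $31p$, a row is bad for neither point, and $\Xi_{x,I}=\Xi_{x',I}$. If such a row has $|S_x\triangle S_u|\le\Lambda$, this common value is not $\bot$. It is then within $\Lambda^{3/4}$ of both $N_x-N_u$ and $N_{x'}-N_u$. Hence $|N_x-N_{x'}|\le2\Lambda^{3/4}$. ∎

### A.6 Proof of Proposition 5

*(i)* The density $f_x$ of Section A.2.2 depends only on the parity of the number of coordinates exceeding their thresholds. Label each internal node by the two parities in its left and right subtrees. Given this label, the two subtrees are independent of each other and of the remaining coordinates. Each is uniform conditioned on its parity, and each leaf is uniform on $[0,x_j]$ or $(x_j,1]$. This is an MDMA of width $4$.

For $F_\theta$ in Section A.3.2, label a node by:

- the sign $\theta_i$;
- whether the coordinate selected by $i$ lies in its left subtree, its right subtree, or neither;
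- the numbers of occupied bins in its left and right subtrees.

Given its size, the set of occupied bins is uniform. Given the sign, it is independent of $i$, and $i$ is uniform among the indices of that sign. The same conditional independence therefore holds, and each leaf is uniform on $(-1,0)$ or $(0,1)$. There are at most $6(b+1)^2\le14\ell^4$ labels. The case $T<2$ uses the family of width $4$.

*(ii)* Let $m=\lceil d/\bar\varepsilon^2\rceil$ and $F\in\mathcal F_d$. By (2) with $K=1$, applied to complete data, some empirical CDF on $m$ points is within $C\bar\varepsilon$ of $F$. Since $F$ is uniformly continuous, this remains true, with a larger $C$, after convolution with the uniform law on a sufficiently small cube.

Thus $F$ is within $C\bar\varepsilon$ of an equally weighted mixture of $m$ uniform laws on cubes, whose corners can be taken rational. Such a mixture is an MDMA of width $m$ in which every internal node copies the label of the root.

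Let $\hat F$ be the estimator from Proposition 1 or 2. Return a mixture $\tilde F$ from this countable family whose distance to $\hat F$ is within $\bar\varepsilon$ of the infimum. The triangle inequality gives
$$\|\tilde F-F\|_\infty\le2\|\hat F-F\|_\infty+C\bar\varepsilon,$$
and taking expectations proves (ii). ∎
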